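# Constant step size thresholds for sufficient descent conjugate gradient techniques in vector optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The YPR and YLS conjugate gradient techniques of Yahaya, Kumam and Abubakar give sufficient descent directions for any step size, but their convergence was proved under a strong Wolfe line search. We remove the line search and ask how large a constant step $t$ can be, for problems with globally $L$-Lipschitz gradients and a bounded initial level set. For all admissible parameters $\mu_1,\mu_2$, both techniques converge when $tL$ is below an explicit bound larger than $2/9$. For YLS with $\mu_2\le 1/4$, and for YPR with $\mu_2+8\mu_1\le 1/4$, the exact threshold for $tL$ is $2(1-\nu)/(1+2\nu)^2$, where $\nu$ is explicit. Above it, each technique fails on a nonconvex problem with three objectives and three variables. If $\mu_2+8\mu_1\le 1/4$ and all $m$ objectives are bounded below, the threshold rises by an amount of order $1/m$, capped at the steepest descent value $2$. We also bound the threshold of the YHS technique from above when $\mu_2<1/2$.

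*2020 Mathematics Subject Classification.* 90C29, 90C52, 90C26, 90C60.

*Key words and phrases.* Conjugate gradient method; constant step size; sufficient descent condition; counterexample; vector optimization.

## 1. Introduction

Conjugate gradient (CG) techniques were brought to vector optimization by Lucambio Pérez and Prudente [6]. They apply to the problem

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $Q$ is an ordering cone. Their iterates are

$$z_{k+1}=z_k+t_kd_k,\qquad d_1=u_1,\qquad d_k=u_k+\beta_kd_{k-1}, \tag{1.2}$$

where $u_k=u(z_k)$ is the steepest descent direction.

Building on scalar formulas such as those of Wei, Li and Qi [10], Yahaya, Kumam and Abubakar [11] proposed

$$\beta_k=\max\left\{0,\ \frac{\mu_1\|u_k\|^2-|\zeta(z_{k-1},u_k)|}{b_k+\mu_2|\zeta(z_k,d_{k-1})|}\right\},\qquad 0<\mu_1<1,\quad \mu_2>\mu_1. \tag{1.3}$$

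Here $\zeta$ is the largest directional derivative, defined in Section 2. The choices

$$b_k=\|u_{k-1}\|^2,\qquad b_k=-\zeta(z_{k-1},d_{k-1}),\qquad b_k=\zeta(z_k,d_{k-1})-\zeta(z_{k-1},d_{k-1})$$

give the YPR, YLS and YHS techniques, respectively. The first two satisfy the sufficient descent condition whatever the step sizes are. Their convergence proof, however, uses strong Wolfe steps and Property $(*)$ of Gilbert and Nocedal [4], and it yields $\liminf\|u_k\|=0$. It is natural to ask how far the line search can be dispensed with.

In the scalar case, Sun and Zhang [9] replaced the line search by a formula depending on $d_k$. Chen, Zhao and Yang [1] developed this approach for several objectives. The closest work to ours is that of Dai [2], who proved convergence of the scalar Polak–Ribière–Polyak technique with constant steps up to $1/(4L)$. We borrow from that analysis the idea of bounding $\|d_k\|/\|u_k\|$ recursively. Worst-case rates under exact line searches are studied in [3]. The recent counterexamples in [7] concern the vector Fletcher–Reeves and Dai–Yuan techniques with Wolfe steps. We know of no earlier exact constant step threshold for a vector CG technique.

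Let $\tau$ be the supremum of the values of $tL$ for which a constant step $t$ always gives $u_k\to0$, on problems with $L$-Lipschitz gradients and a bounded initial level set. For steepest descent, $\tau=2$. Put

$$T(\nu)=\frac{2(1-\nu)}{(1+2\nu)^2}. \tag{1.4}$$

We prove the following.

- For YLS with $\mu_2\le1/4$, and for YPR with $\mu_2+8\mu_1\le1/4$, we have $\tau=T(\nu)$, with $\nu$ given by (3.6). Both ranges contain the parameters used in the experiments of [11].
- For YPR and YLS with any admissible parameters, $\tau>2/9$ and $\tau=2-10\mu_1/(1+\mu_2)+O(\mu_1^2)$.
- Suppose that $\mu_2+8\mu_1\le1/4$ and that all $m$ objectives are bounded below. Then the threshold of YPR and YLS lies between $\min\{2,\tau+1/(250m)\}$ and $\min\{2,\tau+180/m\}$. Thus, unlike that of steepest descent, it depends on the number of objectives.
- For YHS with $\mu_2<1/2$, we have $\tau\le(1-\mu_1)/(1-\mu_2)$.

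Section 2 collects the preliminaries and Section 3 proves the convergence results. Section 4 constructs the examples that show their sharpness, and Section 5 concludes.

## 2. Preliminaries

The cone $Q$ is closed, convex and pointed, and has nonempty interior. Let $C\subset Q^*\setminus\{0\}$ be a compact set generating its positive polar cone $Q^*$. For $p\in C$ write $f_p=\langle p,F\rangle$, and define

$$\zeta(z,d)=\max_{p\in C}\langle\nabla f_p(z),d\rangle,\qquad u(z)=\arg\min_d\left\{\zeta(z,d)+\tfrac12\|d\|^2\right\}.$$

We have $F(z')\preccurlyeq_QF(z)$ exactly when $f_p(z')\le f_p(z)$ for all $p\in C$. A *multiobjective problem* is one in which $Q=\mathbb R^m_+$ and $C$ is the canonical basis, so that the $f_p$ are the objectives $f_1,\dots,f_m$. We write $s^\pm=\max\{\pm s,0\}$.

**Lemma 2.1** ([5]; see also [7, Lemma 2.2]). *We have $\zeta(z,u(z))=-\|u(z)\|^2$ and $-u(z)\in\operatorname{conv}\{\nabla f_p(z):p\in C\}$. The point $z$ is $Q$-critical if and only if $u(z)=0$.*

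It follows that $-u(z)$ is the point of least norm in this convex hull. Hence, if $\|\nabla f_p(z')-\nabla f_p(z)\|\le s$ for all $p\in C$, then

$$|\zeta(z',d)-\zeta(z,d)|\le s\|d\|,\qquad \big|\|u(z')\|-\|u(z)\|\big|\le s. \tag{2.5}$$

**Lemma 2.2.** *If $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$, then*

$$f(z+s)\le f(z)+\langle\nabla f(z),s\rangle+\tfrac12\|s\|^2-\tfrac14\|\nabla f(z+s)-\nabla f(z)-s\|^2.$$

*Proof.* The function $\varphi=\frac12\|\cdot\|^2-f$ is convex with a $2$-Lipschitz gradient. By [8, Theorem 2.1.5],

$$\varphi(z+s)\ge\varphi(z)+\langle\nabla\varphi(z),s\rangle+\tfrac14\|\nabla\varphi(z+s)-\nabla\varphi(z)\|^2,$$

which is the stated inequality. □

## 3. Main results

**Assumption 3.1.** *For each $p\in C$, the gradient $\nabla f_p$ is $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 3.2.** *The set $\mathcal L=\{z:F(z)\preccurlyeq_QF(z_1)\}$ is bounded.*

**Assumption 3.3.** *The problem is multiobjective, and each of its $m$ objectives is bounded below.*

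For a multiobjective problem, $L$ is a common Lipschitz constant of the individual gradients. All sharpness statements refer to this constant.

**Algorithm 1: CG with a constant step**

- **Step 0.** Choose $z_1$ and $t>0$. Set $k=1$ and $\beta_1=0$.
- **Step 1.** Compute $u_k$, and stop if $u_k=0$.
- **Step 2.** Compute $d_k$ from (1.2) and (1.3).
- **Step 3.** Set $z_{k+1}=z_k+td_k$, increase $k$ by one and return to Step 1.

We say that the algorithm *converges* if it stops or $u_k\to0$. The proofs are written for infinite runs.

**Definition 3.1.** The threshold $\tau$ is the supremum of the values of $tL$ for which Algorithm 1 converges on every problem satisfying Assumptions 3.1 and 3.2. The threshold $\tau_m$ is defined in the same way under Assumptions 3.1 and 3.3, with $m$ fixed.

Since $L$ may always be increased, convergence on one of these classes for some value of $tL$ implies convergence for all smaller values. Replacing $(F,t)$ by $(F/L,tL)$ leaves the iterates unchanged, so we take $L=1$ in the convergence proofs. If every objective is $z^2/2$ and $t=2$, then $\beta_k=0$ and $z_{k+1}=-z_k$. Hence $\tau\le2$ and $\tau_m\le2$.

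Define $\nu_{LS}$ and $\nu_{PR}\in(0,\mu_1)$ by

$$\nu_{LS}=\frac{\mu_1}{1+\mu_2},\qquad \nu_{PR}=\frac{\mu_1(1-\nu_{PR})}{1+\mu_2(1-\nu_{PR})}. \tag{3.6}$$

Thus $\nu_{PR}$ is the smaller root of $\mu_2\nu^2-(1+\mu_1+\mu_2)\nu+\mu_1=0$. Unless stated otherwise, $\nu$ is the value belonging to the technique under discussion, and $T=T(\nu)$. Several results assume

$$\mu_2+8\mu_1\le\tfrac14, \tag{3.7}$$

which implies $\mu_1<1/36$ and $T>1.7$.

The rest of this section concerns YPR and YLS. Put

$$a_k=\|u_k\|,\quad x_k=\frac{\|d_k\|}{a_k},\quad X_k=tx_k^2,\quad y_k=-\frac{\zeta(z_k,d_k)}{a_k^2},\quad w_k=\frac{\zeta(z_{k+1},d_k)}{a_k^2}.$$

Let $q_k=1$ for YPR and $q_k=y_k$ for YLS. With $S=\{k:\beta_k>0\}$, define

$$\theta_k=\frac{\mu_1}{q_k+\mu_2w_k^+},\qquad v_k=\begin{cases}\theta_{k-1}w_{k-1}^+,&k\in S,\\0,&k\notin S,\end{cases}\qquad D_k=1-v_k-\frac{X_k}2.$$

Note that $\theta_kq_k=\mu_1-\mu_2v_{k+1}$ when $k+1\in S$, and that $D_k=1-t/2$ when $k\notin S$. Finally, let

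$$\sigma_{p,k}=-\langle\nabla f_p(z_k),d_k\rangle-(1-v_k)a_k^2,\qquad e_{p,k}=\nabla f_p(z_{k+1})-\nabla f_p(z_k)-td_k.$$

**Lemma 3.3.** *Let Assumption 3.1 hold with $L=1$. For all $k$ and all $p\in C$:*

*(a) $w_k\le X_k-y_k$ and $\|d_{k+1}-u_{k+1}\|\le\theta_kX_ka_{k+1}$, so that $x_{k+1}\le1+\theta_kX_k$;*

*(b) if $k+1\in S$, then $(1-\mu_1)a_{k+1}<tx_ka_k$;*

*(c) $\sigma_{p,k}\ge-\langle\nabla f_p(z_k),u_k\rangle-a_k^2\ge0$, $\ y_k\ge1-v_k>0$, and*

$$f_p(z_k)-f_p(z_{k+1})\ge ta_k^2D_k+t\sigma_{p,k}+\tfrac14\|e_{p,k}\|^2. \tag{3.8}$$

*Proof.* We use induction, starting from $y_1=1$. Let $s=t\|d_k\|$. By (2.5), $w_k\le X_k-y_k$ and $|\zeta(z_k,u_{k+1})|\ge a_{k+1}(a_{k+1}-s)^+$. The numerator of $\beta_{k+1}$ is therefore at most

$$a_{k+1}\big(\mu_1a_{k+1}-(a_{k+1}-s)^+\big)\le\mu_1a_{k+1}\min\{a_{k+1},s\}.$$

The left side is positive only if $(1-\mu_1)a_{k+1}<s$, which gives (b). We also obtain

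$$\beta_{k+1}\le\theta_ka_{k+1}\min\{a_{k+1},s\}/a_k^2.$$

Bounding the minimum by $s$ gives (a). Bounding it by $a_{k+1}$ gives $\beta_{k+1}\langle\nabla f_p(z_{k+1}),d_k\rangle\le v_{k+1}a_{k+1}^2$. Since $v_{k+1}<\mu_1/\mu_2<1$, the bounds on $\sigma_{p,k+1}$ and $y_{k+1}$ follow. Inequality (3.8) is Lemma 2.2. □

The first theorem holds for all admissible parameters.

**Theorem 3.1.** *Consider YPR or YLS under Assumption 3.1 and either Assumption 3.2 or 3.3. Suppose that*

$$tL<\tau_0:=\min\left\{\frac2{(1+2\mu_1)^2},\ T(\nu_{LS})\right\}.$$

*Then $F(z_{k+1})\preccurlyeq_QF(z_k)$ for all $k$ and, for every $p\in C$,*

$$\sum_{k\ge1}\|u_k\|^2\le\frac{2\big(f_p(z_1)-\inf_{\mathcal L}f_p\big)}{t(1-tL/\tau_0)}. \tag{3.9}$$

*In particular, $u_k\to0$, and $\|u_k\|\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ iterations. Moreover, $\tau_0>2/9$, and $\tau_0=T(\nu_{LS})$ if $\mu_2\le1/4$.*

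*Proof.* In this proof $\nu=\nu_{LS}$, so $\nu<1/2$ and $\mu_1-\mu_2\nu=\nu$. The inequality

$$\tau_0(1+2\mu_1-2\mu_2v)^2\le2(1-v),\qquad 0\le v\le\nu, \tag{3.10}$$

holds at both endpoints, and hence throughout by convexity.

We claim that $v_k\le\nu$ and $X_k\le2(t/\tau_0)(1-v_k)$. This is clear for $k\notin S$. Suppose that it holds for $k$ and that $k+1\in S$. Then $X_k\le2\min\{1,y_k\}\le2q_k$, so $w_k\le X_k/2\le q_k$. Consequently,

$$v_{k+1}\le\nu,\qquad x_{k+1}\le1+2\theta_kq_k=1+2\mu_1-2\mu_2v_{k+1}.$$

Now (3.10) proves the claim for $k+1$.

It follows that $D_k\ge(1-t/\tau_0)/2$. By (3.8), the iterates are monotone and stay in $\mathcal L$, and summation gives (3.9).

The bound $\tau_0>2/9$ follows from $\mu_1<1$ and $\nu<1/2$. If $\mu_2\le1/4$, then

$$(1+2\mu_1)^2(1-\nu)\le(1+\tfrac52\nu)^2(1-\nu)\le(1+2\nu)^2,$$

so $\tau_0=T(\nu)$. □

To go beyond $\tau_0$, we estimate weighted sums of the $D_k$, whose individual terms may be negative.

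**Lemma 3.4.** *Let $L=1$, $\mu_1\le1/36$ and $t\le2$. Then*

$$X_k\le\tfrac73,\qquad v_k\le0.05,\qquad \theta_kX_k\le2.5\mu_1,\qquad x_k\le1.07,$$

*and $a_{k+1}^2\le5a_k^2$ whenever $k+1\in S$.*

*Proof.* If the first two bounds hold at $k$, then $\theta_k\le\mu_1/0.95$ and $w_k\le1.39$. This gives $\theta_kX_k\le2.5\mu_1$, $x_{k+1}\le1.07$, $X_{k+1}\le7/3$ and $v_{k+1}\le0.05$. The last assertion follows from Lemma 3.3(b). □

**Lemma 3.5.** *Let $L=1$, let (3.7) hold, and let $t=T+h\le2$ with $h\ge0$. For $K\ge1$ put $S_K=S\cap[1,K]$ and $A_K=\sum_{k\in S_K}a_k^2$. Then*

$$\sum_{k\in S_K}a_k^2D_k\ge-\frac{0.7\,h}{1-30\mu_1}A_K. \tag{3.11}$$

*Proof.* *YPR.* Put

$$V_k=\nu-v_k,\qquad Z_k=\big(X_k-2(1-\nu)\big)^+,\qquad E_k=\tfrac12Z_k+V_k^-.$$

Then $D_k\ge V_k^+-E_k$. If $k\notin S$, then $E_k\le h/2$, because $T\le2(1-\nu)$.

Let $k+1\in S$. By (3.6), $\theta_k=\nu/(1-\nu)+\mu_2V_{k+1}$. Since also $\theta_k\le\mu_1$,

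$$x_{k+1}\le1+2\nu+2\mu_2V_{k+1}^++\mu_1Z_k.$$

By (3.6) and (3.7), $\nu\ge\frac34\mu_1$. Hence $x_{k+1}\le1+4\nu$, and so $T(x_{k+1}+1+2\nu)\le4$. From

$$X_{k+1}-2(1-\nu)=T\big(x_{k+1}^2-(1+2\nu)^2\big)+hx_{k+1}^2$$

we obtain

$$Z_{k+1}\le8\mu_2V_{k+1}^++4\mu_1Z_k+1.2h.$$

The function $w\mapsto\mu_1w/(1+\mu_2w)$ is increasing and $\mu_1$-Lipschitz on $[0,\infty)$, and equals $\nu$ at $1-\nu$. As $w_k\le1-\nu+Z_k+V_k^-$, we get $V_{k+1}^-\le\mu_1(Z_k+V_k^-)$. Therefore

$$E_{k+1}\le4\mu_2V_{k+1}^++6\mu_1E_k+0.6h.$$

Multiply by $a_{k+1}^2$ and sum over $k+1\in S_K$. Use $a_{k+1}^2\le5a_k^2$ when $k\in S$, and $6\mu_1E_k\le0.1h$ when $k\notin S$. This gives

$$(1-30\mu_1)\sum_{S_K}a_k^2E_k\le4\mu_2\sum_{S_K}a_k^2V_k^++0.7hA_K.$$

Since $4\mu_2\le1-30\mu_1$, (3.11) follows.

*YLS.* Put $E_k=D_k^-$, which vanishes for $k\notin S$. Let $k+1\in S$, and set

$$\iota=2\mu_1E_k/y_k,\qquad \bar v=\min\{v_{k+1},\nu\},\qquad \bar x=1+2\mu_1-2\mu_2\bar v.$$

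We have $X_k\le2y_k+2E_k$ and $w_k\le y_k+2E_k$. Hence $x_{k+1}\le\bar x+\iota$ and $v_{k+1}\le\bar v+\iota$. By (3.10), $T\bar x^2\le2(1-\bar v)$. Thus

$$E_{k+1}\le(1+Tx_{k+1})\iota+0.6h\le7\mu_1E_k+0.6h.$$

By induction $E_k\le0.6h/(1-7\mu_1)$, which implies (3.11). □

**Theorem 3.2.** *Consider YPR under (3.7), Assumption 3.1 and either Assumption 3.2 or 3.3. If $tL<T(\nu_{PR})$, then the iterates stay in $\mathcal L$, and (3.9) holds with $T(\nu_{PR})$ in place of $\tau_0$.*

*Proof.* With $L=1$, the number $T/t$ is also a Lipschitz constant. Rescaling $F$ does not change $x_k$ or $v_k$. Lemma 3.5 with $h=0$, together with $T<2$ for the indices outside $S$, therefore gives

$$\sum_{k\le K}a_k^2\big(1-v_k-Tx_k^2/2\big)\ge0.$$

Moreover,

$$D_k=(t/T)\big(1-v_k-Tx_k^2/2\big)+(1-t/T)(1-v_k).$$

Summing (3.8) yields $f_p(z_1)-f_p(z_{K+1})\ge\frac t2(1-t/T)\sum_{k\le K}a_k^2$ for all $p$ and $K$. Both conclusions follow. □

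When every objective is bounded below, a slightly longer step is allowed. The reason is that $\beta_k>0$ forces an additional decrease in some objective.

**Theorem 3.3.** *Consider YPR or YLS under (3.7) and Assumptions 3.1 and 3.3. Let $\chi=1$ if $m=1$, and $\chi=5$ otherwise. Then $\sum\|u_k\|^2<\infty$ whenever*

$$tL<\min\left\{2,\ T+\frac{(1-6\mu_1)^2(1-30\mu_1)}{5.6\,\chi m}\right\}.$$

*In particular, $\tau_m\ge\min\{2,T+1/(250m)\}$.*

*Proof.* By Theorems 3.1 and 3.2 we may assume $t=T+h$ with $h\ge0$. Put $\alpha=1-1/t\in[0,\frac12]$. Let $k+1\in S$ and $s=td_k$, and let the objective $f_j$ attain the maximum in $\zeta(z_k,u_{k+1})$. Since $\beta_{k+1}>0$, we have $\langle\nabla f_j(z_k),u_{k+1}\rangle<\mu_1a_{k+1}^2$. Lemma 3.3(c) then gives

$$-\langle s,u_{k+1}\rangle\le(1+\mu_1)a_{k+1}^2+\sigma_{j,k+1}+\langle e_{j,k},u_{k+1}\rangle.$$

Write $-u_k=\sum_i\lambda_i\nabla f_i(z_k)$ as a convex combination, and put $\bar e=\sum_i\lambda_ie_{i,k}$. Then

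$$a_{k+1}^2\le-\Big\langle\sum_i\lambda_i\nabla f_i(z_{k+1}),u_{k+1}\Big\rangle=-\alpha\langle s,u_{k+1}\rangle-\langle d_k-u_k+\bar e,u_{k+1}\rangle.$$

By the Cauchy–Schwarz inequality, $\|\alpha e_{j,k}-\bar e\|^2\le\chi(1-\alpha)^2\sum_i\|e_{i,k}\|^2$. Combining the two displays and dividing by $1-\alpha$, we obtain

$$(1-\mu_1)a_{k+1}^2\le\sigma_{j,k+1}+a_{k+1}\Big(\chi\sum_i\|e_{i,k}\|^2\Big)^{1/2}+2a_{k+1}\|d_k-u_k\|.$$

Here $\|d_k-u_k\|$ is at most $2.5\mu_1a_k$ for $k\in S$, and is zero otherwise. Let $P$ and $E$ be the sums of $\sigma_{i,k}$ and of $\|e_{i,k}\|^2$ over all $i$ and all $k\le K$. Summing over $k+1\in S_K$ gives

$$(1-6\mu_1)A_K\le P+\sqrt{\chi EA_K}.$$

By Young's inequality, $tP+E/4\ge(1-6\mu_1)^2A_K/(4\chi)$. Now sum (3.8) over $i$ and $k\le K$, and apply Lemma 3.5:

$$\sum_i\big(f_i(z_1)-f_i(z_{K+1})\big)\ge mt\Big(1-\frac t2\Big)\sum_{k\le K,\,k\notin S}a_k^2+\left(\frac{(1-6\mu_1)^2}{4\chi}-\frac{1.4\,mh}{1-30\mu_1}\right)A_K.$$

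Both coefficients are positive and the left side is bounded above. The last assertion follows from $\mu_1<1/36$. □

## 4. Examples and discussions

The examples alternate between two kinds of motion. In a short burst, $\|u_k\|$ grows and one objective increases. In a long slow phase, $\|u_k\|$ is tiny and the gradients return to their initial values at almost no cost. We first describe a burst by finitely many numbers.

Fix one of the three techniques and $0<t\le2$. Take numbers $\alpha_1=1$, $\alpha_2,\dots,\alpha_N>0$ and $\alpha_{N+1}=0$. For $k\le N$, take increments $\Delta_{1,k},\Delta_{2,k}$ and put $\Delta_{3,k}=\alpha_{k+1}-\alpha_k$. Starting from $\pi_1=Y_{i,1}=1$, define for $i=1,2,3$

$$W_{i,k}=-Y_{i,k}-\Delta_{i,k}\pi_k,\qquad \pi_{k+1}=\alpha_{k+1}+\beta_{k+1}\pi_k,\qquad Y_{i,k+1}=\alpha_{k+1}^2-\beta_{k+1}W_{i,k}. \tag{4.12}$$

Here $\beta_{k+1}$ is computed from (1.3) with the substitutions

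$$\|u_k\|=\alpha_k,\qquad \zeta(z_k,u_{k+1})=-\alpha_{k+1}^2+\alpha_{k+1}\max_i\Delta_{i,k},$$

$$\zeta(z_k,d_k)=-\min_iY_{i,k},\qquad \zeta(z_{k+1},d_k)=\max_iW_{i,k}.$$

**Definition 4.2.** Put $s_k=t\pi_k$. These data form a *pattern* if $|\Delta_{i,k}|\le s_k$ for all $i,k$, the denominators of $\beta_2,\dots,\beta_{N+1}$ are positive, and $\max_i\Delta_{i,N}>0$. The *gains* of the pattern are

$$\Gamma_i=-\sum_{k=1}^N\left(tY_{i,k}+\tfrac12s_k\Delta_{i,k}\right).$$

**Lemma 4.6.** *Let a pattern be given. Let $\kappa=\min\{\mu_2,1-\mu_1\}/12$, $L>1$ and $m\ge3$.*

*(a) If $\Gamma_1>1/\kappa$, there are a multiobjective problem $F:\mathbb R^3\to\mathbb R^m$ satisfying Assumption 3.1 and a starting point such that $f_1$ is coercive and Algorithm 1 has $\inf_k\|u_k\|>0$.*

*(b) If $(m-2)\Gamma_1+\Gamma_2+\Gamma_3>m/\kappa$, there is such a problem in which every $f_i$ is coercive and $f_i(z_k)\to+\infty$.*

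*In both cases Assumption 3.2 holds.*

*Proof.* Fix $0<\delta\le\kappa$ with $1+4\delta\le L$. Write $z=(\xi,\eta)\in\mathbb R\times\mathbb R^2$. We will choose $M$ large, then $R$ large, then $\varepsilon$ small.

*Step 1: slow steps.* Suppose that $\beta_k=0$ and that each gradient changes by at most $2\kappa\|z_{k+1}-z_k\|$ in this step. Put $c=2\kappa t\le\min\{\mu_2,1-\mu_1\}/3$. By (2.5), $a_{k+1}\ge(1-c)a_k$, and the numerator of $\beta_{k+1}$ is at most

$$a_{k+1}\big(ca_k-(1-\mu_1)a_{k+1}\big)<0.$$

The denominator is positive; for YHS it is at least $(\mu_2(1-c)-c)a_k^2$. Hence $\beta_{k+1}=0$.

*Step 2: three active gradients.* Let

$$c_1=(M,0),\qquad c_2=(0,M),\qquad c_3=(-1,-1).$$

For $\psi$ in a fixed bounded subset of $\mathbb R^3$, put $g_i=(-\psi_i,c_i)$ and $\bar\psi=(\psi_1+\psi_2+M\psi_3)/(M+2)$. The plane through the $g_i$ contains $(-\bar\psi,0,0)$ and has a normal $\mathbf n=(1,O(1/M),O(1/M))$. Its point of least norm is $-u$, where

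$$u=\bar\psi\,\mathbf n/\|\mathbf n\|^2,\qquad \langle g_i,u\rangle=-\|u\|^2\quad(i=1,2,3). \tag{4.13}$$

For large $M$, the triangle $\operatorname{conv}\{c_i\}$ contains the disc of radius $1/2$ about $0$, while the $\eta$-component of $u$ is $O(1/M)$. So $-u\in\operatorname{conv}\{g_i\}$, and $u$ is the steepest descent direction for these gradients. If the $\psi_i$ are equal, then $u=(\bar\psi,0,0)$.

*Step 3: the burst.* Put $\psi_{i,1}=1$ and $\psi_{i,k+1}=\psi_{i,k}+\Delta_{i,k}$, so that $\psi_{3,k}=\alpha_k$. Shift the three final values $\psi_{i,N+1}$ by a common amount $\varepsilon+O(1/M)$ so that their weighted mean $\bar\psi$ is $\varepsilon$. Run the algorithm from the origin with the prescribed gradients $g_{i,k}=(-\psi_{i,k},c_i)$, and call the points $z_k=(\xi_k,\eta_k)$.

Apart from the final shift, $g_{i,k+1}-g_{i,k}=(-\Delta_{i,k},0,0)$. Using this and (4.13), induction on $k\le N$ shows that, as $M\to\infty$ and $\varepsilon\to0$,

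$$u_k\to(\alpha_k,0,0),\quad d_k\to(\pi_k,0,0),\quad \langle g_{i,k},d_k\rangle\to-Y_{i,k},\quad \langle g_{i,k+1},d_k\rangle\to W_{i,k},$$

and $\langle g_{i,k},u_{k+1}\rangle\to-\alpha_{k+1}^2+\alpha_{k+1}\Delta_{i,k}$. In particular, $\xi_{k+1}-\xi_k\to s_k>0$.

Let $\psi_i(\xi)$ interpolate the values $\psi_{i,k}$ at the points $\xi_k$ linearly, and set

$$H_i(\xi,\eta)=-\int_0^\xi\psi_i+\langle c_i,\eta\rangle.$$

Then $\nabla H_i(z_k)=g_{i,k}$, and $H_i$ is quadratic along each step. Hence $H_i(z_{N+1})-H_i(z_1)\to\Gamma_i$. Fix $M$ so large that, for all small $\varepsilon$, this difference is at least $\Gamma_i-1$ and all slopes of the $\psi_i$ are at most $1+\delta$ in absolute value.

At the last point, $\|u_{N+1}\|\le\varepsilon$. Since $\max_i\Delta_{i,N}>0$, the number $\zeta(z_N,u_{N+1})$ is at least a fixed positive multiple of $\varepsilon$. Thus $\beta_{N+1}=0$ for small $\varepsilon$.

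*Step 4: entry and exit.* Take $\varepsilon=(1+\kappa t)^{-j}$ for a large integer $j$, and put $\psi_i(\xi)=\max\{\varepsilon,1+\kappa\xi\}$ for $\xi\le0$. Start on the $\xi$-axis, a multiple of $t\varepsilon$ to the left of $(\varepsilon-1)/\kappa$. By Steps 1 and 2, the iterates follow the axis with $\beta_k=0$ and hit that point. The common value of the $\psi_i$ is then multiplied by $1+\kappa t$ at each step, so the iterates hit the origin exactly and the burst follows. On the sloping part, each $H_i$ loses at most $1/(2\kappa)$.

To the right of $\xi_{N+1}$, let each $\psi_i$ move linearly to $\varepsilon$ over an interval of length $\ell$ and then stay constant. Choose $\ell$ independently of $\varepsilon$ so that the slopes are at most $\kappa$ in absolute value. Here $\bar\psi=\varepsilon$ and $\beta_k=0$. By (4.13), each step advances $\xi$ by at least $t\varepsilon/2$, has length at most $t\varepsilon$, and changes each $H_i$ by $O(\varepsilon^2)$. Crossing the interval therefore costs $O(\varepsilon)$. Afterwards the iterates follow a line $\eta=\eta^*$, where $\eta^*$ is bounded independently of $\varepsilon$.

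*Step 5: localization.* Let $\phi_1:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $\phi_2:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. In $H_i$, replace $\langle c_i,\eta\rangle$ by $\langle c_i,\tilde\eta(z)\rangle$, where

$$\tilde\eta(z)=\phi_2(\xi/R)\eta^*+\phi_1(z/R)\big(\eta-\phi_2(\xi/R)\eta^*\big).$$

The second derivatives of $\tilde\eta$ are $O(1/R)$. Choose $R$, independently of $\varepsilon$, so that the new terms have $\delta$-Lipschitz gradients. Require also that the ball of radius $R/4$ contain the whole trajectory, except for parts of the two straight ends on which all $\psi_i=\varepsilon$.

Nothing changes in the ball of radius $R$. At iterates outside it, $\tilde\eta=\eta$ and the gradients are $(-\varepsilon,\phi_1(z/R)c_i)$, so $u=(\varepsilon,0,0)$ as before. By Step 1, the trajectory and the values along it are unchanged. For $|\xi|\ge2R$, all three gradients equal $(-\varepsilon,0,0)$.

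Let $z^{\rm in}$ be the last iterate with $\xi\le-2R$, and $z^{\rm out}$ the first with $\xi\ge2R$. For small $\varepsilon$,

$$H_i(z^{\rm out})-H_i(z^{\rm in})\ge\Gamma_i-1-\frac1{2\kappa}-O(\varepsilon R)\ge\Gamma_i-\frac1\kappa. \tag{4.14}$$

*Step 6: repetition.* Translate the slab $\xi^{\rm in}\le\xi\le\xi^{\rm out}$ by the nonnegative integer multiples of $z^{\rm out}-z^{\rm in}$. In each slab, let each objective be a translate of one of $H_1,H_2,H_3$ plus a constant, with all three in use. Repeating a gradient changes neither $\zeta$ nor $u$.

On the boundary planes, each $H_i$ is constant and has gradient $(-\varepsilon,0,0)$. With suitable constants, and a linear extension to the left, the pieces therefore join into functions $f_i$ with bounded $(1+2\delta)$-Lipschitz gradients. Started at $z^{\rm in}$, the algorithm repeats the same steps in every slab. Hence $\inf\|u_k\|>0$.

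For (a), let $f_1$ always use $H_1$. For (b), rotate the roles, so that in any $m$ consecutive slabs each objective uses $H_2$ once, $H_3$ once and $H_1$ otherwise. By (4.14), the relevant objectives tend to $+\infty$ along the iterates.

Finally, let $\mathcal K$ be the closed convex hull of the iterates. Every point of $\mathcal K$ is within a fixed distance of an iterate. The relevant objectives are Lipschitz, so they tend to $+\infty$ at infinity in $\mathcal K$. Adding $\delta\operatorname{dist}(z,\mathcal K)^2$ makes them coercive. This leaves the gradients on $\mathcal K$ unchanged and raises their Lipschitz constant by at most $2\delta$. □

We now choose the burst for YPR and YLS so that the estimates of Lemma 3.3 are attained. Take

$$\Delta_{1,k}=-s_k,\qquad \Delta_{2,k}=s_k,\qquad \alpha_{k+1}=s_k\quad(k<N).$$

The first objective then has the largest possible curvature, and the second makes $\zeta(z_k,u_{k+1})$ vanish. We use the same $\Delta_{1,k}$ and $\Delta_{2,k}$ for $k=N$.

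Put $x_k=\pi_k/\alpha_k\ge1$, $X_k=tx_k^2$ and $y_k=Y_{1,k}/\alpha_k^2$. If $t\ge1/2$, then $|\Delta_{3,k}|\le s_k$ for $k<N$, and induction gives $Y_{1,k}\le Y_{i,k}$ and $W_{1,k}\ge W_{i,k}$. So (4.12) becomes

$$w_k=X_k-y_k,\quad \theta_k=\frac{\mu_1}{q_k+\mu_2|w_k|},\quad x_{k+1}=1+\theta_kX_k,\quad y_{k+1}=1-\theta_kw_k, \tag{4.15}$$

with $x_1=y_1=1$ and $y_k>0$. These data form a pattern whenever $tx_N\ge1$. Moreover, $\alpha_{k+1}=tx_k\alpha_k$ for $k<N$, and

$$\Gamma_1=\frac12\sum_{k\le N}s_k^2\left(1-\frac{2y_k}{X_k}\right). \tag{4.16}$$

**Theorem 4.4.** *Consider YPR under (3.7), or YLS with $\mu_2\le1/4$. Then*

$$\tau=\frac{2(1-\nu)}{(1+2\nu)^2}.$$

*Whenever $tL>\tau$, there is a multiobjective problem with $m=n=3$ that satisfies Assumptions 3.1 and 3.2 and has $\inf\|u_k\|>0$. Furthermore, for $m\ge3$,*

$$\tau_m\le\min\left\{2,\ \tau+\frac{60}{m-2}\right\},$$

*even if all objectives are required to be coercive.*

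*Proof.* Theorems 3.1 and 3.2 give $\tau\ge T$. Let $T<t\le2$. We claim that (4.15) satisfies

$$\liminf X_k/y_k\ge2t/T,\qquad \liminf x_k\ge1+2\nu. \tag{4.17}$$

*YPR.* By the estimates in Lemma 3.4, the map $(X_k,y_k)\mapsto(X_{k+1},y_{k+1})$ sends $[1,\frac73]\times[0.95,1]$ into itself. In the maximum norm, the Lipschitz constants of $\theta w$ and $\theta X$ on this box are at most $2\mu_1$ and $2.2\mu_1$. The map is therefore a contraction, with constant at most $10\mu_1$.

At its fixed point, with $v=\mu_1w/(1+\mu_2w)$,

$$y=1-v,\qquad X=w+1-v,\qquad x=1+v+(\mu_1-\mu_2v)(1-v),\qquad t=X/x^2.$$

Regard these expressions as functions of $w$. At $w=1-\nu$ they give $v=\nu$, $x=1+2\nu$ and $X/x^2=T$. We have $0\le dx/dv\le1$, so on $[0,1-\nu]$ the logarithmic derivative of $X/x^2$ is at least $(1-\mu_1)/2-2\mu_1>0$. Hence $t>T$ forces $w>1-\nu$, $v>\nu$ and $x\ge1+2\nu$. This proves (4.17).

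*YLS.* Here $\nu<1/5$ and $T>1-\nu$. Put $\rho_k=X_k/y_k$, so $\rho_1=t$. If $t<1$, then $\theta_1\ge\nu$ and

$$X_2-y_2\ge t-1+\theta_1(2t^2+t-1)\ge t-1+\nu>0.$$

Thus $\rho_1\ge1$ or $\rho_2\ge1$. When $\rho_k=\rho\ge1$, we have $x_{k+1}=x(\rho)$ and $\rho_{k+1}=\Psi(\rho)$, where

$$v(\rho)=\frac{\mu_1(\rho-1)}{1+\mu_2(\rho-1)},\qquad x(\rho)=1+\mu_1+(1-\mu_2)v(\rho),\qquad \Psi=\frac{tx^2}{1-v}.$$

These functions are increasing, with $v(2)=\nu$, $x(2)=1+2\nu$ and $\Psi(2)=2t/T$. On $[1,2]$ we have $\rho v'\le x-1\le2\nu$. Since $\mu_2>\nu$,

$$\frac{\rho\Psi'}{\Psi}\le\frac{4\nu(1-\nu)}{1+2\nu}+\frac{2\nu}{1-\nu}<1.$$

So $\Psi(\rho)/\rho\ge\Psi(2)/2=t/T>1$ on $[1,2]$. Hence $\rho_k$ eventually exceeds $2$, and (4.17) follows by monotonicity.

*The gains.* In both cases $\nu<1/5$, so $\liminf tx_k\ge T(1+2\nu)>8/7$. The data therefore form a pattern for large $N$, and $\Sigma_N=\sum_{k\le N}s_k^2\to\infty$. By (4.16) and (4.17),

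$$\Gamma_1\ge\left(\tfrac12(1-T/t)-o(1)\right)\Sigma_N\to\infty.$$

Lemma 4.6(a) applies for every $L>1$. As $t\in(T,2]$ is arbitrary, rescaling gives the required example for every value of $tL$ above $T$.

For $i=2,3$, put $\gamma_k=Y_{i,k}/(\alpha_k\pi_k)$. By (4.12),

$$Y_{i,k+1}\le\alpha_{k+1}\pi_{k+1}+\beta_{k+1}Y_{i,k},\qquad \beta_{k+1}\le\pi_{k+1}/\pi_k.$$

Hence $\gamma_{k+1}\le1+\gamma_k/(tx_k)$, and $\limsup\gamma_k\le8$. It follows that $tY_{i,k}=\gamma_ks_k^2/(tx_k)\le(7+o(1))s_k^2$, so $\Gamma_i\ge-(7.5+o(1))\Sigma_N$. Lemma 4.6(b) thus applies for large $N$ if $(m-2)(1-T/t)>30$. Since $t\le2$, this holds when $t>T+60/(m-2)$. □

Outside these ranges, the same formula is correct up to second order.

**Theorem 4.5.** *For YPR and YLS and all admissible parameters,*

$$\tau=2-\frac{10\mu_1}{1+\mu_2}+O(\mu_1^2),$$

*with an absolute implied constant.*

*Proof.* In this proof $\nu=\nu_{LS}$, so $T=2-10\nu+O(\mu_1^2)$. Let $c_0$ be a large absolute constant. Since $0\le\tau\le2$, we may assume that $\mu_1\le\min\{1/36,1/c_0\}$. We consider $t=T\pm c_0\mu_1^2$, so that $t=2+O(\mu_1)$. The implied constants below do not depend on $c_0$.

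Let $t=T+c_0\mu_1^2$. If $t>2$, then $\tau\le t$ already. Otherwise, the estimates in Lemma 3.4 apply to (4.15). They give $X_k=2+O(\mu_1)$ and $y_k,w_k=1+O(\mu_1)$, and hence $\theta_k=\nu+O(\mu_1^2)$. For large $c_0$,

$$X_{k+1}/2-y_{k+1}=\tfrac12(t-T)(1+2\nu)^2+O(\mu_1^2)\ge\mu_1^2.$$

Then $\Gamma_1\to\infty$ by (4.16), and Lemma 4.6 gives $\tau\le t$.

Now let $t=T-c_0\mu_1^2$, and consider any problem satisfying Assumptions 3.1 and 3.2 with $L=1$. Put $\omega_k=(1-w_k^+)^+\in[0,1]$. Lemmas 3.3 and 3.4 give

$$X_k=2+O(\mu_1),\qquad q_k\ge1-O(\mu_1),\qquad w_k\le1+O(\mu_1).$$

Hence $v_{k+1}\le\nu+O(\mu_1^2)$. By convexity of $w\mapsto\mu_1/(1+\mu_2w)$, also $\theta_k\le\nu+\mu_1\omega_k+O(\mu_1^2)$. For $k+1\in S$ it follows that

$$D_{k+1}\ge\tfrac12(T-t)-O(\mu_1\omega_k+\mu_1^2),$$

while $D_k\ge\frac12(T-t)$ for $k\notin S$.

For each $p\in C$,

$$-\langle e_{p,k},d_k\rangle\ge(X_k-1+v_k-w_k)a_k^2-\sigma_{p,k}.$$

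Thus $\omega_k\le\sigma_{p,k}/a_k^2+1.07\|e_{p,k}\|/a_k+O(\mu_1)$. Since $\omega_k\le1$, there is an absolute $c_1>0$ with

$$t\sigma_{p,k}+\tfrac14\|e_{p,k}\|^2\ge\big(c_1\omega_k^2-O(\mu_1^2)\big)a_k^2.$$

For $k+1\in S$ we have $a_{k+1}^2\le5a_k^2$, so $O(\mu_1\omega_k)a_{k+1}^2\le(c_1\omega_k^2+O(\mu_1^2))a_k^2$. Summing (3.8) now gives

$$f_p(z_1)-f_p(z_{K+1})\ge\left(\tfrac12tc_0-O(1)\right)\mu_1^2\sum_{k\le K}a_k^2.$$

For large $c_0$, the iterates stay in $\mathcal L$ and $\sum a_k^2<\infty$. Hence $\tau\ge t$. □

The YHS technique can fail for a different reason: negative curvature can make its denominator arbitrarily small.

**Theorem 4.6.** *Consider YHS with $\mu_2<1/2$. If $tL>(1-\mu_1)/(1-\mu_2)$, there is a multiobjective problem with $m=n=3$, satisfying Assumptions 3.1 and 3.2, on which Algorithm 1 is well defined and $\inf\|u_k\|>0$.*

*Proof.* By Lemma 4.6 and rescaling, it suffices to find patterns with arbitrarily large $\Gamma_1$ for $(1-\mu_1)/(1-\mu_2)<t\le2$. Note that $t>1$. Choose $r$ and $\delta$ with

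$$\frac1{1-\mu_2}<r<\min\left\{2,\frac t{1-\mu_1}\right\},\qquad 0<\delta<\frac{\mu_2}{1-\mu_2}.$$

Take $N=2$, $\alpha_2=r$, $\Delta_{1,1}=\delta$ and $\Delta_{2,1}=\min\{r,t\}$. Then $\Delta_{1,1}<\Delta_{3,1}<\Delta_{2,1}\le s_1$, and

$$\beta_2=\frac{\mu_1r^2-r(r-t)^+}{\mu_2-(1-\mu_2)\delta}.$$

The numerator is positive, so $\beta_2\to\infty$ as $\delta\uparrow\mu_2/(1-\mu_2)$. Take $\Delta_{1,2}=-s_2$ and $\Delta_{2,2}=s_2$. We have $s_2=t(r+\beta_2)$ and $0<Y_{i,2}=O(\beta_2)$. For large $\beta_2$, therefore, $s_2\ge r$ and $W_{1,2}>0$, so the data form a pattern. Its first gain is $s_2^2/2-O(\beta_2)\to\infty$. □

Table 1 evaluates these results at $\mu_1=0.01$ and $\mu_2=0.1$, the values used in [11]. The last column follows from Theorem 3.3, which allows an excess of $0.11$ over $T$ when $m=1$.

TABLE 1. Thresholds for $tL$ when $\mu_1=0.01$ and $\mu_2=0.1$

| Technique | Vector problems, $\tau$ | Scalar problems, $\tau_1$ |
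|---|---|---|
| Steepest descent | $2$ | $2$ |
| YPR | $1.91237\ldots$ | $2$ |
| YLS | $1.91167\ldots$ | $2$ |
| YHS | at most $1.1$ | not determined |

For example, with $t=1.95/L$, YPR and YLS converge for every scalar function that is bounded below and has an $L$-Lipschitz gradient. With sufficiently many coercive objectives, the same step can drive all of them to $+\infty$, although every search direction satisfies the sufficient descent condition.

## 5. Concluding Remarks

When the gradients are globally Lipschitz, the line search in YPR and YLS can be replaced by a constant step for all admissible parameters. Below the bound of Theorem 3.1, no function values are needed and the criticality measures are square summable. In the ranges of Theorem 4.4, the limit of this improvement is exactly $tL=2(1-\nu)/(1+2\nu)^2$. For the parameters of [11], the gap between this value and $2$ is caused by the presence of several objectives.

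We have not determined the exact threshold outside those ranges, for YHS, for two objectives, or for convex objectives. The behaviour at $tL=\tau$ also remains open.
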